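# One-Bit Distributed Average Consensus Over Arbitrarily Time-Varying Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that one bit per broadcast suffices for exact average consensus over every sequence of digraphs on which a finite rate algorithm can succeed, namely those in which every cut is crossed infinitely often. Communications are simplex, outages may be arbitrarily long, and links may disappear forever. The nodes have no identifiers, clock or acknowledgments. They know neither their out-degrees, nor the network size, nor a range for the initial values; a receiver only has to tell its transmitters apart. With any prescribed probability $1-\delta$, the proposed algorithm converges to the average of the unquantized initial values. Its error at timeslot $k$ decays as $2^{-n(k)/(\mathrm{poly}(N,1/\delta)\log k)}$, where $N$ is the number of nodes and $n(k)$ counts the elapsed intervals of joint strong connectivity. With a common clock, a variant also converges linearly whenever these intervals have bounded, unknown length. Probabilistic quantization is essential: deterministic nodes with identifiers in $\{1,\dots,M\}$ need $\Theta(\log M)$ bits per broadcast.

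**Index Terms.** Distributed average consensus, time-varying digraph, quantization, data rate, link failure.

## I. Introduction

Average consensus is a building block of distributed estimation, load-balancing and optimization. Wireless networks constrain it in three ways: channels have finite rate, links are one-way, and links come and go. Lee, Michelusi and Scutari [1] addressed the first two constraints. On a fixed strongly connected digraph, their algorithm balances the weights and reaches the exact average with one bit per timeslot, with mean square error $\mathcal O(1/k)$ for large enough step-sizes. It needs every symbol to reach every out-neighbor.

We ask whether a prescribed number of bits still suffices under the third constraint. On a reliable link, a long message can be sent bit by bit. When outages have no bound, the transmitter does not know when to move to the next bit. Any acknowledgment must return along an unknown and changing route, in packets too short for a name or a sequence number.

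### A. Related works

**Finite rate consensus.** Dithered consensus was studied in [2], [3]. Linear convergence with a fixed number of bits is known for fixed undirected graphs [4], undirected graphs with bounded outages [5], and fixed digraphs [6]; see also [7]. These schemes are tuned with global parameters, and need the encoder and decoder of each link to stay in step. The recent one-bit algorithms of [8] handle integer inputs on undirected graphs that are connected in every timeslot, given a leader or a size bound. Unlike ours, they do not require receivers to distinguish transmitters.

**Consensus over unreliable digraphs.** Linear iterations can fail on digraphs with unbounded intercommunication intervals [9]. Running sums make push-sum robust to losses [10], and convergence is proved in [11] for intervals that grow logarithmically. Both works use real valued messages and known out-degrees. Without out-degrees, deterministic anonymous nodes cannot average even on fixed digraphs [12].

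| Reference | Graph sequence | Bits per timeslot |
|---|---|---|
| [1] | Fixed digraph | 1 |
| [5] | Undirected, bounded outages | Constant |
| [6], [7] | Fixed digraph | Fixed |
| [8] | Undirected, always connected | 1 |
| [11] | Digraphs, logarithmic outages | Infinite |
| This paper | Any jointly connected digraphs | 1 |

### B. Summary of the main contributions

**1) One bit under minimal connectivity (Theorem 1).** We give a one-bit algorithm that reaches the exact average on every jointly connected sequence, with a non-asymptotic error bound. To our knowledge, no published algorithm does so with any bounded number of bits. The connectivity condition is necessary. For fixed $N$ and $\delta$, the worst-case exponent is optimal up to a factor $\mathcal O(\log k)$ (Proposition 1).

The algorithm encodes the whole protocol state of a node in the *bias* of its bit. A receiver may then see a mixture of bits from many states, which can imitate a state that never existed. We arrange the states so that biases move almost monotonically, and this allows four agreeing sample means to rule out an imitation.

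**2) Linear convergence (Theorem 2).** A weak second signal superposed on the same bit gives linear convergence on uniformly connected sequences, and preserves Theorem 1 on all others.

**3) The price of deterministic quantization (Theorem 3).** Deterministic algorithms need a logarithmic number of bits, even with identifiers and a common clock. This order is attained.

Several ingredients are borrowed. Signaling through a bias is used for permutation channels [13], names of random length in [14], and enrollment by invitation in [15]. Cyclic sequence numbers go back to [16], superposition to [17], and edge-crossing arguments to [18], [19].

Section II gives the definitions and Section III the algorithm. Sections IV and V analyze convergence, Section VI proves the converse results, and Section VII concludes. The lemmas are proved in the appendices.

## II. Notation and Background

### A. Notation

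Timeslots are indexed by $k\ge1$, and states are observed at the ends of timeslots. Tuples are ordered lexicographically. We use two classical facts.

*Hoeffding–Azuma inequality* [20]. If $D_1,\dots,D_w$ are martingale differences, each confined to an interval of length one determined by the past, then
$$\mathbb P\Big(\Big|\sum_{s=1}^w D_s\Big|\ge\epsilon w\Big)\le2e^{-2\epsilon^2w}.\tag{1}$$

*Gilbert's bound* [21]. For every $m$ there is a binary code of length $m$ and minimum distance at least $m/4$, with at least $2^{m/6}$ words.

### B. Basic graph-related definitions

The network is a sequence of digraphs $(\mathcal V,\mathcal E(k))$ on $N\ge2$ nodes. An edge $(j,i)\in\mathcal E(k)$ means that $i$ hears $j$ in timeslot $k$. Lost packets and sleeping nodes are modeled by missing edges.

**Definition 1.** The first *epoch* is the shortest initial interval of timeslots over which the union of the digraphs is strongly connected. Each later epoch is defined in the same way, starting after the previous one. Let $n(k)$ be the number of epochs completed by timeslot $k$.

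**Definition 2.** The sequence is *jointly connected* if $n(k)\to\infty$. It is *$W$-connected* if the union over any $W$ consecutive timeslots is strongly connected.

## III. Summary of the Proposed Algorithm

### A. System model and problem formulation

Node $i$ holds an arbitrary $y_i(0)\in\mathbb R$. In timeslot $k$ it broadcasts a $B$-bit symbol $x_i(k)$, and is not told who hears it. Its estimate $y_i(k)$ should converge to $\bar y(0)=\frac1N\sum_i y_i(0)$.

**Assumption 1.** A receiver sorts incoming symbols by transmitter, using local *ports* numbered in order of first use.

The per-neighbor variables of [1], [10], [11] need the same ability. Ports are not identifiers, and their number is not known in advance.

**Assumption 2.** Let $\mathcal F_k$ be generated by the initial random draws of the nodes, the edge sets and ports up to timeslot $k$, and the symbols sent before timeslot $k$. Given $\mathcal F_k$, each $x_i(k)$ has the law prescribed by the algorithm.

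Every fixed graph sequence satisfies Assumption 2. So does an adversary that reads the memory of all nodes, but chooses $\mathcal E(k)$ before the bits of timeslot $k$ are drawn.

### B. States and their one-bit representation

The algorithm enrolls the nodes one at a time, giving them *ranks* $1,\dots,N$. A token then visits the ranks cyclically and adds the initial values bit by bit. All information travels by flooding.

Each node holds a *header* $h=(M,\lambda,v,\mu,\rho)$, whose entries are:

- a power of two $M\ge2$, called the *level*, which serves as a bound on $N$;
- the name $\lambda\in\{1,\dots,M^2\}$ of a leader;
- the number $v\in\{1,\dots,M\}$ of enrolled nodes;
- the name $\mu\in\{1,\dots,M^2\}$ of the last enrolled node;
- the name $\rho\in\{1,\dots,M^2\}$ of an applicant, or $\rho=0$ if there is none.

It also holds a *token* $(t,a,b)$, with an integer counter $t\ge0$ and two data bits. Its *label* is $(h,\ t\bmod 2M,\ a,\ b)$. There are at most $16M^8$ labels of level $M$.

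**Encoding.** Divide $[1-2/M,\,1-1/M)$ into $16M^8$ *cells* of length $\Delta_M=1/(16M^9)$. Assign the labels of level $M$ to these cells from left to right, in increasing order. Larger labels then have cells further right, across all levels. The *core* of a label is the closed middle half of its cell. A node sends 1 with a probability lying in the core of its label.

**Decoding.** Associate an interval $J$ with each label and each header of level $M$. For a label, $J$ is its core. For a header, $J$ is the convex hull of the cores of its labels. Let
$$w_M(s)=\big\lceil128\,\Delta_M^{-2}\ln(2Ms)\big\rceil.\tag{2}$$
Suppose a port has received $s\ge4w_M(s)$ bits in total. Split its last $4w_M(s)$ bits into four consecutive *windows* of equal length. The port *certifies* the label or header if all four window means are within $\Delta_M/8$ of $J$. The certificate is *fresh* if all these bits arrived after the receiver last changed its header or token.

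### C. Distributed one-bit average consensus algorithm

Fix $\delta\in(0,1)$, and let $M_0$ be the least power of two with $M_0\ge32/\delta^2$.

---

**Algorithm 1** (at node $i$)

**(AC.0)** Independently draw $M_i$, with $\mathbb P(M_i=2^mM_0)=2^{-m-1}$ for $m\ge0$, and $\omega_i$ uniform on $(0,1]$. The *name* of $i$ at level $M$ is $\nu_i(M)=\lceil M^2\omega_i\rceil$. Start with header $(M_i,\nu_i(M_i),1,\nu_i(M_i),0)$, rank 1 and token $(0,0,0)$.

**(AC.1)** In timeslot $k$, broadcast 1 with probability $p_i(k)$ and 0 otherwise. Here $p_i(k)$ is any point of the core of the current label, chosen from what the node knows.

After each timeslot with a reception, execute the following steps once, in order. Every change of header resets the token to $(0,0,0)$.

**(AC.2)** If some port certifies a header larger than the current one, adopt the largest such header. If this changes $(M,\lambda)$, discard the rank.

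**(AC.3)** Otherwise, look for a fresh certificate of a label $(h,(t+d)\bmod 2M,a',b')$, with the current header $h$ and $1\le d\le M$. If there is one, adopt the token $(t+d,a',b')$.

**(AC.4)** If $\mu=\nu_i(M)$, set the rank to $v$; if moreover $\rho>0$ and $v<M$, change the header to $(M,\lambda,v+1,\rho,0)$. If instead $\mu\ne\nu_i(M)$, the node has no rank and $\nu_i(M)>\rho$, set $\rho=\nu_i(M)$.

**(AC.5)** If $\rho=0$, $v\ge2$ and the rank is $(t\bmod v)+1$, update $a,b$ as described below and increase $t$ by one.

---

**The addition.** An execution of (AC.5) at counter $t$ belongs to *lap* $\lfloor t/v\rfloor$. Consecutive laps are grouped into *sessions* $r=1,2,\dots$. Session $r$ has $L+1$ laps, numbered $0,\dots,L$, where $L=2^r$. In this session node $i$ uses the word
$$Y_i=\lfloor2^{L/2}y_i(0)\rfloor\bmod2^L,$$
whose bits are numbered from the least significant, starting at 0. In lap $l$ of the session, the node does the following.

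1. If its rank is 1, it sets $b=a$ and then $a=0$.
2. If $l<L$, it adds $a$, bit $l$ of $Y_i$, and its stored carry (zero when $l=0$). The low bit of the sum becomes $a$, and the high bit becomes the carry.
3. If $l\ge1$, it records $b$ as bit $l-1$ of a word $Z$.
4. If $l=L$, it reads $Z$ as an integer in $[-2^{L-1},2^{L-1})$ and sets its estimate to $Z/(v2^{L/2})$.

## IV. Distributed One-Bit Average Consensus

Let $\beta_0=\log_2\big(2N(1+\|\mathbf y(0)\|_\infty)\big)$, and note that $\beta_0\ge2$.

**Theorem 1.** *There is a polynomial $\Gamma$ such that the following holds for all $N\ge2$, $\mathbf y(0)\in\mathbb R^N$ and $\delta\in(0,1)$. Let*
$$\beta(k)=\frac{n(k)}{\Gamma(N,1/\delta)\,\log_2(2k)}.$$
*Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies both statements below.*

*(a) If the sequence is jointly connected, then $y_i(k)\to\bar y(0)$ for all $i$. Moreover, from some timeslot on, all nodes hold one fixed header with $v=N$, and distinct fixed ranks.*

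*(b) For every $k$ with $\beta(k)\ge\beta_0$,*
$$\max_i|y_i(k)-\bar y(0)|\le2^{-\beta(k)}.$$

Statement (a) holds however slowly $n(k)$ grows.

### A. Proof of Theorem 1

Step 1 isolates an event on which the rest of the argument is deterministic. Steps 2 and 3 show that enrollment and token passing are correct on that event. Step 4 shows that they make progress, and Step 5 converts progress into accuracy.

**Step 1: The good event.** Let $M^*=\max_iM_i$.

**Lemma 1.** *There is an event $\Omega$ of probability at least $1-\delta$ on which:*

*(i) $4N/\delta\le M^*\le256N/\delta^3$;*

*(ii) the names $\nu_i(M^*)$ are distinct;*

*(iii) for every port, every $s$ and every level $M\ge4N/\delta$, each window mean differs by less than $\Delta_M/8$ from the mean of the probabilities with which its bits were sent.*

From now on we work on $\Omega$. The *position* of a bit is left, inside or right, in this order, according to where its probability lies relative to $J$.

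**Lemma 2.** *Consider a label or header of level $M\ge M^*$, with interval $J$.*

*(i) If all bits of the four windows are inside, the port certifies it.*

*(ii) If the port certifies it, and the position is nondecreasing over some two adjacent windows, then the transmitter held it when sending one of these bits.*

The header of a node never decreases. Hence Lemma 2(ii) shows that every certified header of level at least $M^*$ was really held by the transmitter. Errors at lower levels are possible, and do not affect what follows.

**Step 2: Enrollment.** Let $\lambda^*=\max\{\nu_i(M^*):M_i=M^*\}$. Call a header *leading* if it begins with $(M^*,\lambda^*)$. Let $\bar h$ be the largest header currently held.

**Lemma 3.** *(i) The header $\bar h$ is always leading, and takes at most $N^2$ values.*

*(ii) Leading headers have $v\le N$. At most one with $v=N$ ever occurs; it is denoted by $h^*$ and has $\rho=0$. Its holders have distinct permanent ranks in $\{1,\dots,N\}$.*

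*(iii) If all nodes hold $\bar h$, then $\bar h=h^*$.*

In particular, a node that acquires $h^*$ keeps it.

**Step 3: Token passing.** Under $h^*$, call the node of rank $(t\bmod N)+1$ the *owner* of $t$.

**Lemma 4.** *Among the holders of $h^*$:*

*(i) for each $t$ at most one token with counter $t$ ever exists, and token $t+1$ is produced from token $t$ by the owner of $t$;*

*(ii) any two counters differ by less than $N$;*

*(iii) no node ends a timeslot with a counter that it owns.*

**Step 4: Progress.** There are two cases.

- While some node does not hold $h^*$, let $S$ be the set of holders of $\bar h$. Here *progress* means that $(\bar h,|S|)$ increases. By Lemma 3(i), this happens at most $N^3$ times.
- Once all nodes hold $h^*$, let $S$ be the set of nodes with the largest counter. Here *progress* means that some counter increases.

In both cases $\emptyset\ne S\ne\mathcal V$, by Lemmas 3(iii) and 4(iii).

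Consider an interval of timeslots without progress, and nodes $j\in S$, $i\notin S$. We claim:

$(\ast)$ The port of $i$ that hears $j$ never has all four of its level-$M^*$ windows inside this interval.

Suppose it did. In the first case, Lemma 2(i) shows that the port certifies $\bar h$, so (AC.2) makes progress. In the second case, it freshly certifies the label of $j$. By Lemma 4(ii) the offset is $d\in\{1,\dots,N-1\}$, so (AC.3) makes progress. This proves $(\ast)$.

Suppose now that the sequence is jointly connected and progress stops forever. Some edge from $S$ to its complement occurs infinitely often. Since $w_{M^*}(s)=\mathcal O(\log s)$, its four windows eventually lie after the last progress, contradicting $(\ast)$. Therefore all nodes acquire $h^*$ and, by Lemma 4(ii), all counters tend to infinity.

For a quantitative version, fix $k$ and put $w=w_{M^*}(k)$. A port receives at most $k$ bits by timeslot $k$, so its level-$M^*$ windows have length at most $w$. Every epoch contains an edge leaving $S$, and there are at most $N^2/4$ possible such edges. In $N^2w$ epochs without progress, one of them would deliver $4w$ bits, contradicting $(\ast)$. Hence progress occurs at least $\lfloor n(k)/(N^2w)\rfloor$ times by timeslot $k$.

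Put $X=n(k)/(N^4w)$ and assume $X\ge2(N+3)$. Then all nodes hold $h^*$ at timeslot $k$, and their counters sum to at least $N^2X-1-N^3$. By Lemma 4, the number $c_i$ of laps in which node $i$ has acted under $h^*$ satisfies
$$c_i\ge\lfloor t_i/N\rfloor\ge X-N-3\ge X/2.\tag{3}$$

**Step 5: Accuracy.** By Lemma 4(i), the nodes act exactly once per lap, in rank order, each on the token produced by its predecessor. By induction on the rank, the bits $a$ produced by a node in laps $0,\dots,L-1$ form the sum, modulo $2^L$, of the words of all nodes up to that rank. The bit $b$ carries each bit of the total to all nodes during the next lap. Thus $Z\equiv\sum_iY_i\pmod{2^L}$.

If $L/2\ge\beta_0$, then
$$\Big|\sum_i\lfloor2^{L/2}y_i(0)\rfloor\Big|<N2^{L/2}(1+\|\mathbf y(0)\|_\infty)\le2^{L-1}.$$
So $Z$ equals this sum, and the estimate $y_i$ produced by the session satisfies
$$\bar y(0)\in[\,y_i,\ y_i+2^{-L/2}\,].\tag{4}$$
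On a jointly connected sequence every session is completed, which proves (a).

Sessions $1,\dots,r+1$ contain at most $6\cdot2^r$ laps. Hence the last session completed by node $i$ has $L>c_i/6$. By (2), $w\le2^{16}(M^*)^{19}\log_2(2k)$. Take
$$\Gamma=24N^5\cdot2^{16}\,(256N/\delta^3)^{19}.$$
Lemma 1(i) then gives $X\ge24N\beta(k)$. If $\beta(k)\ge\beta_0$, inequality (3) applies and yields $L/2>X/24\ge\beta(k)$. Now (4) proves (b). ∎

## V. Linear Convergence Under Uniform Connectivity

On a $W$-connected sequence, Theorem 1 gives an exponent of order $k/\log k$. We now remove the logarithm when the nodes share the timeslot index, as they do in [1]. The proof of Theorem 1 allows any $p_i(k)$ in the core, and we use this freedom to send a second signal.

**Algorithm 2** runs Algorithm 1 and keeps an extra flag $f_i\in\{0,1\}$. It takes $p_i(k)$ to be the left endpoint of the core if $f_i=0$, and the right endpoint if $f_i=1$. We describe it in terms of $N$, $\Delta=\Delta_{M^*}$ and the final ranks. Each node uses its current $v$, level and rank in their place, and keeps $f_i=0$ while it has no rank. Let $w_0=\lceil8\Delta^{-2}\ln(64N^3)\rceil$.

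*Floods.* A *$g$-flood* consists of $N$ steps of $2^g$ timeslots each. Initially, one source sets its flag to the bit to be sent, and all other flags are 0. At the end of each step, a node examines every port that delivered at least $w_0$ bits in that step. It sets its flag to 1 if, on one such port, the mean of the first $w_0$ of these bits lies in the right half of a cell. The final flag is the received bit.

*Frames.* Frame $\sigma$ consists of the timeslots in $[2^\sigma,2^{\sigma+1})$. For each $g\ge1$ with $4^g\le\sigma$, it contains a separate segment of $2^{\sigma-g}$ timeslots. Put
$$m=\lfloor2^{\sigma-2g}/N^2\rfloor,\qquad u=\lfloor m/12\rfloor.$$
In segment $g$ each node, in rank order, is the source of $m$ consecutive $g$-floods. It uses them to send $\lfloor2^uy_i(0)\rfloor\bmod2^{2u}$, protected by Gilbert's code. Every node decodes the $N$ words to the nearest codewords and reads them as signed integers. From their mean $z$ it forms the interval $I_g=[2^{-u}z,\ 2^{-u}(z+1)]$.

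*Output.* During frame $\sigma+1$, a node starts from 0 and projects successively onto the intervals $I_1,I_2,\dots$ of frame $\sigma$. It projects the result onto its current interval in (4), and reports this point as $y_i(k)$. Intervals that are not yet available are skipped.

**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 2 satisfies (a) and (b) of Theorem 1, and also:*

*(c) If the sequence is $W$-connected, then for all sufficiently large $k$,*
$$\max_i|y_i(k)-\bar y(0)|\le2^{-k/(W^2\,\Gamma'(N,1/\delta))},$$
*where $\Gamma'$ is a fixed polynomial. The nodes need not know $W$.*

*Proof.* The analysis of Section IV applies unchanged. The reported point lies in the interval (4), so (a) and (b) follow.

For (c), let $g_0$ be the least integer with $2^{g_0}\ge N^2w_0W$.

**Lemma 5.** *Almost surely on $\Omega$, if the sequence is $W$-connected, then in all sufficiently late frames every node has $\bar y(0)\in I_g$ for every segment $g\ge g_0$.*

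After the projection onto $I_{g_0}$, the error is therefore at most the length $2^{-u}$ of that interval. All later projections are onto intervals containing $\bar y(0)$, so they do not increase it. In frame $\sigma+1$ we have $2^\sigma>k/4$. Hence, for large $k$,
$$u\ge\frac{k}{50N^24^{g_0}}\ge\frac{k}{200N^6w_0^2W^2}.$$
By Lemma 1(i), $w_0$ is bounded by a polynomial in $N$ and $1/\delta$. ∎

## VI. Converse Results

### A. Connectivity and convergence rate

**Proposition 1.** *Let the initial values be independent and uniform on $[0,1]$. Fix a graph sequence and any $B$-bit algorithm.*

*(a) If the sequence is not jointly connected, the probability that all estimates converge to $\bar y(0)$ is zero.*

*(b) If $N=2$ and both edges are always present, so that $n(k)=k$, then $\mathbb P(|y_1(k)-\bar y(0)|\le\epsilon)\le2^{Bk+2}\epsilon$.*

*Proof.* (a) Some nonempty proper set $S$ receives only finitely many symbols from outside. Given the initial values and the randomness of the nodes in $S$, their estimates have finitely many possible limits. Under the same conditioning, $\bar y(0)$ has a density.

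(b) Given the initial value and randomness of node 1, its estimate has at most $2^{Bk}$ possible values, and $\bar y(0)$ has density at most 2. ∎

### B. Deterministic quantization

We now give the nodes distinct identifiers from a known set $\{1,\dots,M\}$, and the timeslot index. The size $N\le M$ remains unknown. Let $B^*(M)$ be the least $B$ for which a deterministic algorithm converges to the average for all initial values and all jointly connected sequences.

**Theorem 3.** *For $M\ge2$,*
$$\tfrac12\log_2M-1<B^*(M)\le\lceil5\log_2M\rceil+4.$$
*If $(2^B+1)(2^B+2)\le M$, every deterministic $B$-bit algorithm has a jointly connected instance, with initial values in $[0,1]$, on which some node has $\limsup_k|y_i(k)-\bar y(0)|\ge2^{-B-2}$.*

*Proof.* **Lower bound.** Let $q=2^B\ge2$, and assume $(q+1)(q+2)\le M$. Form groups $g=0,\dots,q$, each of $q+2$ nodes, with all identifiers distinct. Group $g$ consists of $u_g$, $z_g$, and one node $v_{g,g'}$ for each $g'\ne g$. All its nodes have initial value $g/q$.

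A directed ring through each group, in which $z_g$ follows $u_g$, is present in every timeslot. In addition, for $k\ge2$,
$$(u_g,v_{g,g'})\in\mathcal E(k)\iff x_{u_g}(k)=x_{u_{g'}}(k).\tag{5}$$
The symbols of timeslot $k$ are determined by earlier receptions. So (5) defines, by induction, a fixed graph sequence for each group. Each group on its own is a jointly connected instance with average $g/q$.

In every timeslot, two of the $q+1$ nodes $u_g$ send the same symbol. Hence some pair $g\ne g'$ does so infinitely often. Take these two groups with their fixed sequences, and replace every occurrence of
$$(u_g,v_{g,g'}),\ (u_{g'},v_{g',g})\qquad\text{by}\qquad(u_{g'},v_{g,g'}),\ (u_g,v_{g',g}).$$
By (5) and induction on $k$, every node receives the same symbols, on the same ports and at the same times, as before. Its estimates are therefore unchanged.

The merged sequence is jointly connected, and its average $(g+g')/(2q)$ differs from $g/q$ by at least $1/(2q)$. So in one of the two instances the error of $u_g$ has upper limit at least $1/(4q)$. A correct algorithm must thus have $M<(q+1)(q+2)\le4q^2$.

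**Upper bound.** Run Algorithm 1 with the level fixed at $M$ and the identifiers as names, and broadcast the label itself. There are at most $M^3(M+1)\cdot8M\le16M^5$ labels. A port certifies the label and the header that it has just received.

All certificates are genuine, and Lemmas 3 and 4 otherwise use only distinct names and $N\le M$. Progress in the sense of Step 4 now occurs in every epoch. Steps 4 and 5, with $X=n(k)/N^2$, give error at most $2^{-n(k)/(24N^3)}$ once $n(k)\ge24N^3\beta_0$. ∎

## VII. Conclusions

One dithered bit per simplex broadcast achieves exact average consensus under the weakest possible connectivity, without out-degrees or weight-balancing. Deterministic quantization needs a number of bits that grows with the network.

The construction settles feasibility but is not tuned for practice: the degree of $\Gamma$ is large, and the memory of the nodes is not bounded. Unlike the guarantee of [1] on fixed digraphs, ours holds with probability $1-\delta$ rather than almost surely. It remains open whether $\delta$, Assumption 1, or the factor $\log k$ on general sequences can be removed.

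## Appendix A: Intermediate Results in the Proof of Theorem 1

### I. Proof of Lemma 1

For $x\ge M_0$ we have $M_0/(2x)\le\mathbb P(M_i\ge x)\le M_0/x$. If $4N/\delta<M_0$, the lower bound in (i) is certain. Otherwise it fails with probability at most $e^{-M_0\delta/8}\le e^{-4/\delta}\le\delta/4$. Since $M_0<64/\delta^2$, the upper bound fails with probability at most $M_0\delta^3/256\le\delta/4$.

Given $M^*\ge4N/\delta$, two names coincide with probability at most $N^2/(2(M^*)^2)\le\delta/4$.

For (iii), fix an ordered pair $(j,i)$, and let $k_s$ be the timeslot of its $s$th occurrence as an edge. This is a stopping time for $\{\mathcal F_k\}$. Put $D_s=x_j(k_s)-p_j(k_s)$, with $D_s=0$ if $k_s=\infty$. By Assumption 2, these are martingale differences as in (1). Each window is a fixed range of indices, so by (1) and (2) it violates (iii) with probability at most $2(2Ms)^{-4}$. Summing over pairs, windows, $s$, and powers of two $M\ge4N/\delta$ gives at most
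$$8N^2\sum_M\sum_{s\ge1}(2Ms)^{-4}\le N^2(4N/\delta)^{-4}\le\delta/4.\qquad∎$$

### II. Proof of Lemma 2

Part (i) follows from Lemma 1(iii) and the convexity of $J$.

For (ii), a bit is inside exactly when the transmitter holds the label or header in question. Every other core, of any level, is at distance at least $\Delta_M/4$ from $J$. Suppose no bit of the two windows is inside. By monotonicity, either the first window is entirely left or the second is entirely right. The mean of that window is then at distance more than $\Delta_M/4-\Delta_M/8=\Delta_M/8$ from $J$, contradicting the certificate. ∎

### III. Proof of Lemma 3

Adopted headers of level at least $M^*$ are copies of existing ones, and (AC.4) preserves $(M,\lambda)$. So no pair larger than $(M^*,\lambda^*)$ appears, and $\bar h$ is always leading. By Lemma 1(ii), exactly one node $i_1$ starts with a leading header. Every other node discards its rank when it first adopts one, and never again.

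We show by induction on time that there are distinct nodes $i_1,i_2,\dots$ such that, among leading headers and their holders:

1. every header with count $v$ has $\mu=\nu_{i_v}(M^*)$;
2. only $i_v$ can have rank $v$, and it has that rank before any header with count $v+1$ exists;
3. a nonzero $\rho$ in a header with count $v$ names a node outside $\{i_1,\dots,i_v\}$.

These properties hold initially, and copying preserves them. Consider an execution of (AC.4) on a header with count $v$.

Only $i_v$ takes the first branch, and it records rank $v$ before doing anything else. It passes to count $v+1$ at most once, since its header never decreases. By property 3, the applicant that it enrolls is a new node, which we call $i_{v+1}$.

A node taking the second branch is not $i_v$. It is not one of $i_1,\dots,i_{v-1}$ either, because these have ranks. This completes the induction.

It follows that $v\le N$, and that at most $N-v+1$ leading headers have count $v$. For $v=N$ we must have $\rho=0$, and $i_N$ records its rank as soon as it adopts this header. This proves (i) and (ii).

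For (iii), suppose all nodes end a timeslot with $\bar h$, and its count is $v<N$. If $\rho>0$, then $i_v$ would have enrolled the applicant, since $v<N\le M^*$. If $\rho=0$, then a node outside $\{i_1,\dots,i_v\}$ has no rank and would have applied. Both cases are contradictions. ∎

### IV. Proof of Lemma 4

We prove (i) and (ii) by induction on time. Under $h^*$, counters start at 0 and never decrease.

First, (i) implies (ii). A node $i$ with counter $t_i$ owns some $\tau\in[t_i,t_i+N-1]$. It has not produced token $\tau+1$, since its counter would then exceed $t_i$. So no counter exceeds $\tau$.

To maintain (i), it suffices to show that (AC.3) only copies existing tokens. New tokens then arise only in (AC.5), which the owner of $t$ executes at most once at counter $t$.

Suppose $i$ holds $h^*$ and has a fresh certificate, with offset $d$, on the port that hears $j$. By freshness, all its bits were sent while $i$ had its present counter $t_i$. During that time, $j$ may first have held smaller headers, whose bits are left of $J$. Whenever it held $h^*$, its counter was nondecreasing and, by (ii), lay in $(t_i-N,t_i+N)$.

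This range contains fewer than $2M^*$ integers. So the residue of the counter of $j$ wraps around at most once, and apart from that moment the position of the bits is nondecreasing. It is therefore nondecreasing over the first two windows or over the last two.

By Lemma 2(ii), $j$ held the certified label, with some counter $t'$ satisfying $|t'-t_i|<N$. The number $t'-t_i-d$ is a multiple of $2M^*$ and lies in $(-2M^*,M^*)$. Hence $t'=t_i+d$, and $i$ adopts an exact copy of a token of $j$.

For (iii), step (AC.5) follows every adoption or reset in the same timeslot. Since $N\ge2$, the owner of $t$ does not own $t+1$. ∎

## Appendix B: Auxiliary Results for Theorem 2

**Proof of Lemma 5.** By Theorem 1(a), we may restrict attention to frames in which all nodes hold $h^*$. Fix a segment $g\ge g_0$ and a source.

Call a flood *disturbed* if some token changes during it. Call it *noisy* if, in some step and on some port, the mean of the first $w_0$ bits differs by at least $\Delta/4$ from the mean of their probabilities.

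*A flood that is neither disturbed nor noisy is correct.* Within each of its steps, every $p_j(k)$ is constant and is the center of the left or right half of a cell. So every flag that is read is read correctly. If the source sends 0, all flags stay 0. Suppose it sends 1. Each step contains $N^2w_0$ disjoint intervals of $W$ timeslots, so some edge from a flagged to an unflagged node delivers $w_0$ bits. Thus the flagged set grows in every step until it is $\mathcal V$.

*Few floods are noisy.* By (1), a flood is noisy with conditional probability at most $2N^3e^{-w_0\Delta^2/8}\le1/32$, given the past. This event is defined through the schedule determined by $N$ and $M^*$, so the bound needs no conditioning on $\Omega$.

By (1) again, the probability that at least $m/16$ of the $m$ floods of the source are noisy is at most $2e^{-m/512}$. Since $m\ge2^\sigma/(\sigma N^2)-1$, these bounds are summable over frames, segments and sources. By the Borel–Cantelli lemma, almost surely fewer than $m/16$ floods are noisy in all late frames.

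*Few floods are disturbed.* A token now changes only after a fresh certificate, on a port that has received some number $s$ of bits. Each port and value of $s$ causes at most one change. So at most $N^22^{\sigma/2}$ changes have $s\le2^{\sigma/2}$. Any other change needs $4w_{M^*}(s)\ge\sigma$ fresh bits, and so comes at least $\sigma$ timeslots after the previous change at that node.

The $m$ floods last $mN2^g\le mN\sqrt\sigma$ timeslots. The number of disturbed floods is therefore at most
$$N^22^{\sigma/2}+N\big(mN/\sqrt\sigma+1\big),$$
which is below $m/16$ for large $\sigma$, uniformly in $g$.

In late frames, each received codeword thus has fewer than $m/8$ errors and is decoded correctly. Also $u\to\infty$ uniformly in $g$, so the signed $2u$-bit words equal $\lfloor2^uy_i(0)\rfloor$. Hence $\bar y(0)\in I_g$. ∎
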